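# SlewSync: A Hybrid Algorithm for Asynchronous Time Synchronization on Strongly Connected Networks of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one hybrid controller that synchronizes the values and rates of clocks over strongly connected digraphs of any size. Each node runs on its own oscillator and receives only unsigned timestamps, at asynchronous instants. The oscillator rates must lie within a factor of two. The controller needs a bound on the time between deliveries and a bound on the number of senders that share an input port. From every initial state, unperturbed clocks agree exactly after time $O(D)$, where $D$ is the diameter. Bounded noise, delay and oscillator wander are amplified by $O(D^2)$. The delay and wander terms scale with the clock rate, which may drift upward. On directed rings, the orders for settling time, noise and wander are optimal among deterministic timestamp-only controllers that are identical at all nodes, independent of the network size, tolerant of wander, and never slower than their oscillators. Two variants keep the rate bounded: one adds a number to each message and retains the $O(D)$ and $O(D^2)$ bounds, and the other uses timestamps alone and has constants exponential in $D$.

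## 1 Introduction

### 1.1 Motivation

A clock synchronization algorithm must remove differences in both reading and rate. Ideally, the same controller could be installed on every node before the network is known, and the clocks would then agree regardless of their initial states and the timing of their messages.

The algorithm HyNTP of Guarro and Sanfelice [1] achieves global and robust synchronization over strongly connected digraphs while exchanging only clock readings. Three features separate it from this ideal. All nodes communicate at the same instants, and [1, Remark 3.2] identifies global, robust synchronization without this assumption as a challenge. The gains must satisfy inequalities that involve the graph. Finally, the rate estimator is integrated in universal time, which a node does not have.

The last feature hides the main difficulty. A node without universal time must learn rates from its neighbors. It then has to distinguish a neighbor that is fast from one that is correcting an offset. Linear loops confuse the two, and the error grows from hop to hop. We show that hybrid dynamics can separate them exactly.

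### 1.2 Background and Related Work

Controllers that use only clock readings include proportional-integral schemes with synchronous, pseudo-synchronous or randomized communication [2, 3, 4]. The controller in [5] admits parameters that work for all graphs with a real Laplacian spectrum and a given degree bound. With fixed gains, however, linear second-order consensus becomes unstable on large directed rings [6]. Chains of identical linear loops with two integrators also amplify disturbances exponentially [7]. The hybrid protocol in [8] permits asynchronous broadcasts and gives practical synchronization on undirected graphs.

A second family of algorithms exchanges sender identities, hardware times and correction parameters [9, 10, 11, 12]. The closest to ours is maximum time synchronization [11], which converges in finite time when delays are negligible. We take from it the idea of following the largest rate, and from [13] the idea of following the largest reading. In [11], the additional message fields reveal the rate of each neighbor. Here that rate must be recovered from interleaved readings of clocks that are themselves being adjusted.

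In distributed computing, the worst-case error due to delay uncertainty is known to grow linearly with the diameter [14]. Rate correction has been analyzed for complete graphs with distinguishable senders [15], and for two-way networks that lock to a reference node [16].

### 1.3 Contributions

Under Assumptions 3.1–3.3, and for strongly connected digraphs, we obtain the following results.

- Section 4 presents *SlewSync*. It synchronizes unperturbed clocks exactly in time $O(D)$ from every initial state, and its perturbation gains are $O(D^2)$. The clocks are continuous and increasing. The new ingredient is an estimator that recovers neighbor rates from unsigned timestamps with an error independent of the offset corrections in progress.
- Section 6 gives two variants that keep the common rate bounded without a leader or knowledge of the noise level. One needs an additional number per message. The other has constants exponential in $D$.
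- Section 7 gives matching lower bounds on directed rings for settling time, noise and wander. They cover all deterministic timestamp-only controllers that are identical across nodes and advance at least as fast as their oscillators. In particular, a finite wander gain on *two* nodes forces a noise gain of order $n^2$ on $n$ nodes.

To our knowledge, neither the existence of such a size-independent controller nor the quadratic lower bound for noise was known.

### 1.4 Organization and Notation

Sections 2 and 3 give the model, Section 4 states the main result, and Section 5 proves it. Proofs of the lemmas are in the appendix. We write $q(t^-)$ for a left limit and $q^+$ for a value after a jump. The maximum of the empty set is $-\infty$, and its minimum is $+\infty$.

## 2 Preliminaries

### 2.1 Preliminaries on Graphs

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph with $n\ge2$ nodes. An edge $(k,i)$ means that $i$ hears $k$, and $\mathcal N(i)=\{k:(k,i)\in\mathcal E\}$. The diameter $D$ is the largest directed distance between two nodes. The directed ring on $n$ nodes is denoted by $\mathcal C_n$.

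### 2.2 Preliminaries on Hybrid Dynamics

The closed loop alternates between flows and jumps, as in [18]. Delivery times and perturbations are treated as inputs. Only finitely many jumps will occur in any bounded interval, so solutions exist for all $t\ge0$. We omit the jump counter and take all signals to be right-continuous. Derivatives are understood almost everywhere.

## 3 Problem Statement

Node $i$ has an internal clock $\tau_i$ and an adjustable clock $x_i$, with
$$\dot\tau_i=a_i(t),\qquad \dot x_i=a_i(t)u_i. \tag{1}$$
The controller is *self-timed*: it measures time only through $\tau_i$. For this reason the input $u_i$ multiplies the unknown rate $a_i$. As in [1], the size of the input is not constrained.

**Assumption 3.1 (Oscillators).** Each $a_i$ takes values in $[1,\vartheta]$, where $1<\vartheta\le2$, and is Lipschitz with constant $w\ge0$, called the wander.

**Assumption 3.2 (Messages).** On each edge $(k,i)$, every interval $(t,t+T_2]$ with $t\ge0$ contains a positive, finite number of deliveries. A message delivered at time $t$ is the number
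$$y=x_k(t')+\nu,\qquad t-\Delta\le t'\le t,\qquad |\nu|\le\delta,$$
where $\Delta\le T_2$. We call $t'$ its sending time. If $t'<0$, then $y$ is arbitrary.

**Assumption 3.3 (Ports).** Each $\mathcal N(i)$ is partitioned into *ports* of at most $d$ nodes. Node $i$ observes the port on which a message arrives, but not its sender.

With one port per node, communication is fully anonymous and $d$ bounds the in-degree. If incoming links can be told apart, then $d=1$ for every graph. No relation is assumed between the delivery times on different edges. We call the case $\delta=\Delta=w=0$ *nominal*.

**Problem 3.1.** Design a self-timed controller, depending only on $T_2$ and $d$, with the following properties for every $\mathcal G$, every initial state and every delivery schedule.

1. In the nominal case, the clocks reach a common value and a common constant rate.
2. Under perturbations, their eventual disagreement has a bound proportional to the perturbation levels.

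**Remark 3.4.** Unlike [1], we do not prescribe the common rate. Speeding up all oscillators and the delivery schedule by the same factor leaves every local observation unchanged. Hence no self-timed controller can prescribe that rate; see also [17].

## 4 A Self-Timed Hybrid Controller for Time Synchronization

Set
$$T=2T_2,\qquad p=3d+1,\qquad P=16pT.$$
The controller state at node $i$ consists of a timer $s_i\in[0,P]$, a multiplier $\theta_i\ge1$, a correction $c_i\ge0$ and a finite buffer $B_i$.

**Flows.** Between events, $\theta_i$, $c_i$ and $B_i$ are constant, and
$$\dot s_i=a_i,\qquad u_i=\begin{cases}\theta_i+c_i/T & \text{if } s_i\le T,\\ \theta_i & \text{if } s_i>T.\end{cases} \tag{2}$$
A maximal time interval on which $s_i\le T$ is a *slew*. One on which $s_i>T$ is a *coast*.

**Deliveries.** The $2p$ *slots* are the timer intervals $((4\ell-1)T,4\ell T]$, for $\ell=1,\dots,2p$. If $y$ arrives while $s_i$ is in a slot, the entry $(s_i,y)$ is stored in $B_i$ with its port. Other messages are discarded.

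**Estimator.** A *chain* is a sequence of $p$ entries from one port and from distinct slots, ordered by arrival. The slope between entries $(s,y)$ and $(s',y')$ is $(y'-y)/(s'-s)$. Define
$$\hat\theta_i=\max_{\text{chains}}\ \min\{\text{slopes between consecutive entries of the chain}\}. \tag{3}$$
Dynamic programming over the length and last entry of a partial chain evaluates (3) in $O(p|B_i|^2)$ operations.

**Updates.** When $s_i=P$, the node resets $s_i$ to zero, empties its buffer after use, and sets
$$\theta_i^+=\max\{\theta_i,\hat\theta_i\}, \tag{4}$$
$$c_i^+=\max\Big\{0,\ \max_{(s,y)\in B_i}\big[y+\theta_i^+(P-s)\big]-x_i\Big\}. \tag{5}$$

The design confines offset corrections to short, infrequent slews. Apart from these, the readings on a port lie near a few straight lines, and any chain must use one line twice. Its smallest slope therefore cannot exceed a true rate by more than the perturbation.

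To state the result, define the *base rate*, the *target clock* and the *synchronization error* by
$$\omega_i=a_i\theta_i,\qquad z_i=x_i+c_i\max\{0,1-s_i/T\},\qquad E=\max_i z_i-\min_i x_i.$$
Since $z_i\ge x_i$, we have $|x_i-x_k|\le E$ for all $i,k$. The perturbations enter through
$$\epsilon(\Theta)=\frac2T(\delta+\Theta\Delta)+3\Theta Pw. \tag{6}$$

**Theorem 4.1.** *Let $\mathcal G$ be strongly connected and let Assumptions 3.1–3.3 hold. Every solution of (1)–(5), from any initial state, has the following properties.*

*(i) For $t\ge(4D+3)P$ and $\Theta=\max_i\theta_i(t)$,*
$$\max_{i,k}|\omega_i(t)-\omega_k(t)|\le36D\,\epsilon(\Theta),\qquad E(t)\le740D^2P\,\epsilon(\Theta). \tag{7}$$

*(ii) In the nominal case, there are constants $\omega^*$ and $b$ such that $x_i(t)=\omega^*t+b$ for all $i$ and all $t\ge(4D+3)P$.*

*(iii) In the nominal case, suppose that $t_0\ge P$ and that all base rates on $[t_0-P,t_0]$ lie in an interval of length $S$. Then they remain in that interval, and*
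$$E(t)\le E(t_0)+(4D+3)PS\qquad\text{for all }t\ge t_0.$$

In terms of the problem data, (7) reads
$$E(t)=O\Big(D^2\big[d(\delta+\Theta\Delta)+\Theta d^2T_2^2w\big]\Big),$$
with an absolute implied constant. Neither $\delta$ nor $w$ needs to be small or known. The noise term does not involve $\Theta$, but $\Theta$ itself can grow under persistent perturbations. Section 6 addresses this growth.

**Remark 4.2.** The actual rates satisfy $\omega_i\le\dot x_i\le\omega_i+2c_i/T$. Moreover, $c_i$ is at most the value of $E$ at the last update of node $i$. Bounds on the base rates and on $E$ therefore also bound the actual rates.

## 5 Key Properties of the Closed Loop

Each node first updates by time $P$, and its later updates are between $P/2$ and $P$ apart. An update is *regular* if it ends a cycle that began, at a nonnegative time, with $s_i=0$ and an empty buffer. All updates after time $P$ are regular. The lemmas in this section hold for any rule that selects $\theta_i^+\ge1$, so they also apply in Section 6.

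### 5.1 Rate Estimator

**Lemma 5.1.** *At a regular update of node $i$ at time $t$:*

*(a) every stored entry was sent during $[t-P,t-P/4]$;*

*(b) every chain contains two entries sent during the same coast of the same node;*

*(c) for every $k\in\mathcal N(i)$, some chain was sent entirely by $k$ during one of its coasts.*

**Lemma 5.2.** *At such an update, let $\sigma$ be the slope between two entries from different slots that were sent by node $k$ during one coast. If $t'$ is either sending time, then*
$$|a_i(t)\sigma-\omega_k(t')|\le\epsilon(\theta_k(t')).$$

The slope between any two entries of a chain is a convex combination of its consecutive slopes. Suppose that the senders' multipliers are at most $\Theta$, and write $\epsilon=\epsilon(\Theta)$. Lemma 5.2, combined with parts (b) and (c) of Lemma 5.1 respectively, gives
$$a_i(t)\hat\theta_i\le\omega_k(t')+\epsilon\quad\text{for some }k\in\mathcal N(i), \tag{8}$$
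$$a_i(t)\hat\theta_i\ge\omega_k(t')-\epsilon\quad\text{for every }k\in\mathcal N(i). \tag{9}$$
In each inequality, $t'$ is the sending time of a suitable stored entry from $k$. Neither bound depends on offsets or corrections.

### 5.2 Propagation of Maxima

**Lemma 5.3.** *Let $t\ge t_0\ge P$ and $\eta\ge0$. For each $i$, let $q_i:[t_0-P,t]\to\mathbb R$ be right-continuous, and absolutely continuous between updates of node $i$.*

*(a) Suppose that, for all $i$, $q_i\le M$ on $[t_0-P,t_0]$ and $\dot q_i\le\eta/P$. Suppose that each update of a node $i$ at a time $r>t_0$ satisfies*
$$q_i(r)\le\max\{q_i(r^-),\,q_k(r')+\eta\}$$
*for some $k$ and some $r'\in[r-P,r-P/4]$. Then, throughout the domain,*
$$q_i(r)\le M+4\eta(r-t_0+P)/P.$$

*(b) Suppose that $\dot q_i\ge-\eta/P$ for all $i$. Suppose that each update of a node $i$ at a time $r>t_0$ satisfies, for every $k\in\mathcal N(i)$,*
$$q_i(r)\ge\max\{q_i(r^-),\,q_k(r')-\eta\}$$
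*for some $r'\in[r-P,r-P/4]$. Then, for $t_0+2DP\le r\le t$,*
$$q_i(r)\ge\max_kq_k(t_0)-\eta\big(D+(r-t_0)/P\big).$$

### 5.3 Offset Correction

**Lemma 5.4.** *Let $t\ge(2D+2)P$. Suppose that on $[t-(2D+2)P,t]$ all base rates lie in one interval of length $S$ and all multipliers are at most $\Theta$. Then*
$$E(t)\le20DP\big(S+\epsilon(\Theta)\big).$$

### 5.4 Proof of Theorem 4.1

Fix $t\ge(4D+3)P$. Put $t_0=t-(4D+2)P$, $M=\max_k\omega_k(t_0)$ and $\epsilon=\epsilon(\Theta)$. By (4), the multipliers are nondecreasing, so they are at most $\Theta$ up to time $t$. It follows that $|\dot\omega_i|\le\epsilon/P$, and that $\omega_i\le M+\epsilon$ on $[t_0-P,t_0]$.

By (4), (8) and (9), both parts of Lemma 5.3 apply with $q_i=\omega_i$ and $\eta=\epsilon$. On $[t-(2D+2)P,t]$ they give
$$M-(5D+2)\epsilon\le\omega_i\le M+(16D+13)\epsilon. \tag{10}$$
This interval has length at most $36D\epsilon$. Lemma 5.4 then gives $E(t)\le20DP(36D+1)\epsilon$, which proves (i).

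In the nominal case, $\epsilon=0$. For $t\ge(4D+3)P$, all $x_i$ and $z_i$ therefore coincide. By (10), the base rates equal one constant on each of a family of overlapping intervals. Since $x_i$ is continuous and $\dot z_i=\omega_i$, (ii) follows.

For (iii), denote the interval by $[\omega_-,\omega_+]$. Nominal base rates are nondecreasing, and Lemma 5.3(a) with $\eta=0$ keeps them at most $\omega_+$.

Now let $q_i(r)=z_i(r)-\omega_+r$. These functions do not increase during flows. Since $z_i$ only jumps upward, $q_i\le q_i(t_0)+SP$ on $[t_0-P,t_0]$. At an update at time $r>t_0$, each bracket in (5) equals
$$x_k(r')+\omega_i(r)(r-r')\le z_k(r')+\omega_+(r-r'),$$
where $k$ is the sender and $r'$ the sending time. Lemma 5.3(a) with $\eta=0$ gives
$$z_i(t)\le\max_kz_k(t_0)+SP+\omega_+(t-t_0).$$
Since $\dot x_i\ge\omega_-$, we obtain $E(t)\le E(t_0)+S(t-t_0+P)$. This proves (iii), because $t_0\ge P$ and $E(t)=0$ for $t\ge(4D+3)P$. ∎

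## 6 Robustness of the Common Rate

In a leaderless network, measurement errors can move the common rate indefinitely. This is proved for a linear protocol in [5, Theorem 3]. Simply clipping (4) is not a remedy, because a fast node at its limit would outrun a slow one; see [15] for a related problem. We give two modifications that use the tolerance $\vartheta$. Both keep $\theta_i\in[1,\vartheta]$, and hence $\omega_i\in[1,\vartheta^2]$.

### 6.1 Bounded Rates with One Additional Number

We represent the multiplier as a ratio of two nondecreasing variables, much as a replicated counter is represented as a difference in [19]. Let
$$\theta_i=U_i/V_i,\qquad 0<V_i\le U_i\le\vartheta V_i. \tag{11}$$
Each message also carries, without error, the *tag* $V_k(t')$.

For a chain whose entries have the same tag, multiply its smallest consecutive slope by that tag. Let $\hat U_i$ be the largest such product. Let $\hat V_i$ be the maximum of $V_i$ and all stored tags. Replace (4) by
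$$U_i^+=\max\{U_i,\hat U_i,\hat V_i\},\qquad V_i^+=\max\{\hat V_i,\,U_i^+/\vartheta\}. \tag{12}$$
This update preserves (11). Under persistent perturbations $U_i$ and $V_i$ may grow without bound, but their ratio cannot.

**Theorem 6.1.** *Under the assumptions of Theorem 4.1, with (11)–(12) in place of (4), every solution satisfies*
$$\max_{i,k}|\omega_i(t)-\omega_k(t)|\le219D\,\epsilon(\vartheta),\qquad E(t)\le4400D^2P\,\epsilon(\vartheta)$$
*for all $t\ge(6D+3)P$. In the nominal case, the clocks agree and have a common constant rate from that time on.*

*Proof.* Fix $t$, and put
$$t_0=t-(6D+2)P,\qquad I=[t_0-P,t],\qquad \bar V=\max_iV_i(t),\qquad \eta=\bar V\epsilon(\vartheta).$$
Let $R_i=a_iU_i=V_i\omega_i$. On $I$ we have $U_i\le\vartheta\bar V$, so $|\dot R_i|\le\eta/(3P)$. Multiplying the bound of Lemma 5.2 by the tag shows that (8) and (9) hold with $(\hat U_i,R_k,\eta)$ in place of $(\hat\theta_i,\omega_k,\epsilon)$. For (9), note that the chain in Lemma 5.1(c) has a single tag.

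Let $\bar a$ and $\underline a$ be the largest and smallest values taken by any $a_i$ on $I$. With $R^0=\max_iR_i(t_0)$ and $V^0=\max_iV_i(t_0)$, define
$$R^*=\max\{R^0,\bar aV^0\},\qquad V^*=\max\{V^0,R^0/(\vartheta\underline a)\}.$$
Since $\bar a\le\vartheta\le\vartheta\underline a$,
$$\bar aV^*\le R^*\le\vartheta\underline aV^*. \tag{13}$$

*Upper bounds.* Let $q_i=\max\{0,R_i-R^*,\vartheta(V_i-V^*)\}$. Then $q_i\le\eta$ on $[t_0-P,t_0]$.

At an update at time $r>t_0$, let $Q$ be the maximum of $q_i(r^-)$ and the numbers $q_k(r')+\eta$, taken over the senders and sending times of the stored entries. Then $\hat V_i\le V^*+Q/\vartheta$. By (13) and the analogue of (8), each of $a_iU_i$, $a_i\hat U_i$ and $a_i\hat V_i$ is at most $R^*+Q$. Thus $R_i(r)\le R^*+Q$, and (13) gives $U_i^+/\vartheta\le V^*+Q/\vartheta$.

Hence $q_i(r)\le Q$. Lemma 5.3(a) yields $q_i\le37D\eta$ on $I$.

*Lower bounds.* Put $t_1=t_0+2DP$. Apply Lemma 5.3(b) to $R_i$, and to $V_i$ with zero error. For every $i$, this gives
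$$R_i(t_1)\ge R^0-3D\eta,\qquad V_i(t_1)\ge V^0.$$
Each $a_i$ varies by at most $9DPw$ on $I$, and $9DPw\,\vartheta\bar V\le3D\eta$. If node $k$ attains $\bar a$ and node $l$ attains $\underline a$, then (11) gives
$$R_k(t_1)\ge\bar aV^0-3D\eta,\qquad \vartheta\underline aV_l(t_1)\ge\underline aU_l(t_1)\ge R^0-6D\eta.$$
Thus $\max_iR_i(t_1)\ge R^*-3D\eta$ and $\max_iV_i(t_1)\ge V^*-6D\eta$.

Apply Lemma 5.3(b) again, starting at $t_1$, and combine it with the upper bounds. On $[t-(2D+2)P,t]$ we obtain
$$R^*-10D\eta\le R_i\le R^*+37D\eta,\qquad 0\le\bar V-V_i\le43D\eta.$$
Finally, $\bar V\omega_i=R_i+\omega_i(\bar V-V_i)$ and $\omega_i\le4$. All base rates on this time interval therefore lie in one interval of length $219D\epsilon(\vartheta)$. Lemma 5.4 gives the bound on $E$. The nominal statement follows as in Section 5.4. ∎

### 6.2 Bounded Rates with Timestamps Alone

Define $\check\theta_i$ by exchanging the maximum and the minimum in (3). Lemmas 5.1 and 5.2 give the mirror images of (8) and (9): $a_i\check\theta_i\ge\omega_k(t')-\epsilon$ for some $k\in\mathcal N(i)$, and $a_i\check\theta_i\le\omega_k(t')+\epsilon$ for every such $k$.

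Restrict $\theta_i$ to $[1,\vartheta]$ and replace (4) by
$$\theta_i^+=\operatorname{sat}_{[1,\vartheta]}\Big(\tfrac12\max\{\theta_i,\hat\theta_i\}+\tfrac12\min\{\theta_i,\check\theta_i\}\Big). \tag{14}$$
This is a projected consensus step in the spirit of [20]. Let $S(t)$ be the length of the smallest closed interval containing all base rates on $[t-P,t]$.

**Theorem 6.2.** *Under the assumptions of Theorem 4.1, with (14) in place of (4), there are $C,\alpha>0$ depending only on $D$ such that every solution satisfies*
$$S(t)+E(t)/P\le C\big(\exp(-\alpha t/P)\,S(P)+\epsilon(\vartheta)\big)$$
*for all $t\ge(2D+3)P$. The constants $C$ and $1/\alpha$ are at most exponential in $D$.*

*Proof.* Write $\epsilon=\epsilon(\vartheta)$. Fix $t_0\ge P$ and let $t=t_0+(2D+2)P$. Let $[\omega_-,\omega_+]$ be the interval defining $S_0=S(t_0)$, and let $\omega_c$ be its center.

The value (14) lies between $\min\{\theta_i,\check\theta_i\}$ and $\max\{\theta_i,\hat\theta_i\}$. Lemma 5.3(a), applied to $\omega_i$ and to $-\omega_i$, therefore gives
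$$\omega_--20D\epsilon\le\omega_i\le\omega_++20D\epsilon\quad\text{on }[t_0-P,t]. \tag{15}$$
We claim that
$$S(t)\le(1-2^{-18D})S_0+61D\epsilon. \tag{16}$$

Suppose first that $\vartheta\le\omega_c$. If all base rates exceed $\omega_c$ on $[t_0,t_0+P]$, Lemma 5.3(a) keeps them at least $\omega_c-20D\epsilon$ until time $t$, and (16) follows.

Otherwise, $\omega_l(r_0)\le\omega_c$ for some node $l$ and some $r_0\in[t_0,t_0+P]$. Put $f_i=\omega_++20D\epsilon-\omega_i$, so that $f_l(r_0)\ge S_0/2$. Saturation can raise a base rate only to $a_i\le\vartheta\le\omega_c$. Hence, at an update at time $r\in(t_0,t]$, every $k\in\mathcal N(i)$ has a sending time $r'$ with
$$f_i(r)\ge\min\Big\{\frac{S_0}2,\ \frac12\max\{f_i(r^-),f_k(r')\}-\epsilon\Big\}.$$

Starting at node $l$ and time $r_0$, follow these messages along a shortest path, as in the proof of Lemma 5.3(b). Any node can be reached in this way by any time in $[t-P,t]$. The updates encountered along the way are at least $P/4$ apart, so there are at most $17D$ of them. Flows reduce $f$ by at most $4D\epsilon$ in total. Thus $f_i\ge2^{-18D}S_0-21D\epsilon$ on $[t-P,t]$. Together with (15), this proves (16).

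The case $\vartheta\ge\omega_c$ is symmetric, since saturation can lower a base rate only to $\vartheta a_i\ge\vartheta$.

Iterating (16) from $t_0=P$, with (15) at intermediate times, gives the bound on $S$. Inequality (15) and Lemma 5.4 then give the bound on $E$. ∎

## 7 Comparisons and Lower Bounds

### 7.1 Linear Controllers

For comparison, we recall the obstruction studied in [6]. Consider the synchronous proportional-integral iteration
$$x^+=x+\omega-k_1\mathcal Lx,\qquad \omega^+=\omega-k_2\mathcal Lx,$$
where $k_2\ne0$ and $\mathcal L$ is the Laplacian of $\mathcal C_n$. For $\lambda=1-\exp(2\pi\mathrm i/n)$, two of its eigenvalues solve
$$(\zeta-1)^2+k_1\lambda(\zeta-1)+k_2\lambda=0.$$
They satisfy $\zeta=1\pm\sqrt{2\pi\mathrm ik_2/n}+O(1/n)$. Every fixed choice of gains is therefore unstable for large $n$. Theorem 4.1 covers all these rings with one controller.

### 7.2 Arbitrary Timestamp Controllers

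A *timestamp controller* is any deterministic causal rule, with a specified start state, that determines $x_i$ from the elapsed internal time, the received timestamps and their internal arrival times. We require $x_i$ to be continuous and to advance at least as fast as $\tau_i$. All nodes use the same rule and start state, with $x_i(0)=0$. Memory and computation are unrestricted.

**Definition 7.1.** Nonnegative numbers $(g,h)$ are *gains* of a timestamp controller on $\mathcal C_n$ if there is a time $t_0$ with the following property. For each $t_1>t_0$ and all sufficiently small $\delta,w\ge0$, every solution from the start state with $a_i(0)=1$ for all $i$ and $\Delta=0$ satisfies
$$\max_{i,k}|x_i(t)-x_k(t)|\le g\delta+hw\quad\text{on }[t_0,t_1].$$

SlewSync with $d=1$, started at $s_i=c_i=0$, $\theta_i=1$ and $B_i=\emptyset$, has gains
$$g=O(n^2),\qquad h=O(n^2T_2^2). \tag{17}$$
Indeed, all updates from this state are regular, and their number up to time $t_1$ is bounded independently of the perturbations. By (8) and $1\le a_i\le1+wt_1$, the multipliers stay below $2$ until $t_1$ when $\delta$ and $w$ are small enough. Theorem 4.1 then gives (17).

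**Theorem 7.2.** *Fix a timestamp controller and $n\ge2$, and let $L=\lfloor n/2\rfloor T_2$.*

*(a) For each $t\in(0,L)$, some nominal solution on $\mathcal C_n$ has unequal clocks at time $t$.*

*(b) If $(g_n,h_n)$ are gains on $\mathcal C_n$, then $h_n\ge L^2/2$.*

*(c) If, in addition, the same controller has gains $(g_2,h_2)$ on $\mathcal C_2$, then*
$$(g_n+1)\,h_2\ge L^2/2. \tag{18}$$

The proof uses the standard symmetry argument for anonymous networks [21]. For (c), we record the offsets caused by wander on two nodes and replay them as noise on the large ring.

*Proof.* Deliver a message to each node, without delay, whenever its elapsed internal time is a positive multiple of $T_2$. This schedule satisfies Assumption 3.2.

For a sequence $\mu=(\mu_1,\mu_2,\dots)$, consider a reference node whose $j$th message is its own current reading plus $\mu_j$. Let $X_\mu(\tau)$ be its clock at elapsed internal time $\tau$. Put $N=\lfloor n/2\rfloor$, and choose two disjoint arcs of $N$ consecutive nodes in $\mathcal C_n$.

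Suppose that the nodes of an arc have the same rate function and receive the noise sequence $\mu$. Suppose also that their first $J$ messages equal those of the reference node. We claim that the last node of the arc follows $X_\mu$ up to internal time $JT_2+L$.

To see this, note that the first node follows $X_\mu$ up to internal time $(J+1)T_2$, including that instant by continuity. If the $j$th node follows it up to $(J+j)T_2$, the next node receives the reference messages through delivery $J+j$. That node therefore follows $X_\mu$ up to $(J+j+1)T_2$. The claim follows by induction.

(a) Give one arc the constant rate $1+\rho$ and all other nodes rate $1$, with no noise. Choose $\rho>0$ so that $1+\rho\le\vartheta$ and $(1+\rho)t\le L$. By the claim with $J=0$, the last nodes of the two arcs differ at time $t$ by
$$X_0((1+\rho)t)-X_0(t)\ge\rho t>0.$$

(b) Choose $t_0=JT_2$ beyond the thresholds in Definition 7.1 for the gains under consideration. Fix $r\in(0,L)$ and put $t=t_0+r$. Let $a^w$ equal $1$ until $t_0$, increase with slope $w$ until $t_0+L$, and then remain constant. At time $t$, a node with rate $a^w$ has elapsed internal time
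$$H=t+wr^2/2.$$
For small $w$, we have $H\le t_0+L$ and $a^w\le\vartheta$.

Give one arc rate $a^w$ and all other nodes rate $1$, with no noise. All nodes evolve identically until $t_0$, so the claim gives
$$h_nw\ge X_0(H)-X_0(t)\ge wr^2/2.$$
Divide by $w$ and let $r\to L$.

(c) On $\mathcal C_2$, give node $A$ rate $a^w$ and node $B$ rate $1$, with no noise. For $j\le J+N$, let $\mu_j^A$ be the $j$th timestamp received by $A$ minus its own reading at that instant. Define $\mu_j^B$ likewise, and set all later terms to zero.

Both sequences vanish for $j\le J$. Their remaining terms have magnitude at most $h_2w$, because deliveries $J+1,\dots,J+N$ occur in $[t_0,t_0+L]$. The two clocks follow $X_{\mu^A}$ and $X_{\mu^B}$ up to internal time $t_0+L$. The gain bound at time $t$ gives $X_{\mu^A}(H)\le X_{\mu^B}(t)+h_2w$. Hence
$$X_{\mu^B}(H)-X_{\mu^A}(H)\ge wr^2/2-h_2w. \tag{19}$$

Now give every node of $\mathcal C_n$ the constant rate $1$. Apply the noise $\mu^A$ on one arc, $\mu^B$ on the other, and no noise elsewhere. This solution has zero wander and noise level $h_2w$. By the claim, the left side of (19) is the difference between the last nodes of the two arcs at real time $H$.

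For small $w$, it follows that $g_nh_2w\ge wr^2/2-h_2w$. Dividing by $w$ and letting $r\to L$ proves (18). ∎

Since $\mathcal C_n$ has diameter $n-1$, the settling time and both gains of SlewSync have optimal order within this class, among size-independent controllers with a finite wander gain on two nodes. Inequality (18) does not conflict with error bounds linear in $D$ for algorithms that correct only offsets, since those have no finite wander gain. We do not claim optimality for the delay term, the dependence on $d$, or the numerical constants.

## 8 Conclusion

Given bounds on the delivery interval and the number of senders per port, unsigned asynchronous timestamps suffice for global and robust synchronization on every strongly connected digraph. The controller needs neither universal time nor the network size. It settles in time $O(D)$ and has noise and wander gains $O(D^2)$, and these orders are optimal on directed rings in the class of Section 7.2. The common rate can be kept bounded, either with one additional number per message or with constants exponential in $D$. Whether timestamps alone permit exact synchronization, bounded rates and polynomial gains together remains open.

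## Appendix

### A.1 Proof of Lemma 5.1

Measure time within the cycle by the timer $s_i$. A delay occupies at most $2\Delta\le T$ timer units. An entry stored in slot $\ell$ was therefore sent during
$$W_\ell=((4\ell-2)T,\,4\ell T]\subset W:=(2T,P/2].$$
Since $1\le a_i\le2$, this proves (a).

Fix $k\in\mathcal N(i)$. In the same units, a slew of $k$ lasts at most $2T$. A complete coast of $k$ lasts at least $(P-T)/2$, which exceeds the length of $W$. Thus $W$ meets at most one slew and at most two coasts of $k$. Points in different sets $W_\ell$ are more than $2T$ apart, so that slew meets at most one $W_\ell$.

A chain has $3d+1$ entries, sent during at most $3d$ slews or coasts of the nodes on its port. Two entries therefore share a sender and a slew or coast. They belong to different slots, so they cannot share a slew. This proves (b).

Each slot lasts at least $T/2=T_2$ in real time, and so contains a delivery from $k$. If no slew of $k$ meets $W$, all these messages were sent during one coast. Otherwise, at least $2p-1$ of the sets $W_\ell$ miss the slew. At least $p$ of them lie on the same side of it, and hence in one coast. Choosing one entry from $k$ in each corresponding slot proves (c). ∎

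### A.2 Proof of Lemma 5.2

Let the entries $(s_1,y_1)$ and $(s_2,y_2)$ arrive at times $r_1<r_2$. Let $\tilde a_i$ and $\tilde a_k$ be the averages of $a_i$ and $a_k$ over $[r_1,r_2]$. Write $\theta_k$ for the multiplier during the coast. Then
$$s_2-s_1=\tilde a_i(r_2-r_1)\ge3T,\qquad \big|y_2-y_1-\theta_k\tilde a_k(r_2-r_1)\big|\le2\delta+2\theta_k\Delta.$$
Here the two delay errors each lie in $[0,2\theta_k\Delta]$ and enter with opposite signs. Consequently,
$$\Big|a_i(t)\sigma-\theta_k\frac{a_i(t)\tilde a_k}{\tilde a_i}\Big|\le\frac{4}{3T}(\delta+\theta_k\Delta).$$
All times involved lie in $[t-P,t]$, so
$$\Big|\frac{a_i(t)\tilde a_k}{\tilde a_i}-a_k(t')\Big|\le2|a_i(t)-\tilde a_i|+|\tilde a_k-a_k(t')|\le3Pw.$$
Combining these inequalities with (6) proves the lemma. ∎

### A.3 Proof of Lemma 5.3

(a) Let $\beta(r)=M+4\eta(r-t_0+P)/P$. The inequalities $q_i\le\beta$ hold on $[t_0-P,t_0]$ and are preserved by flows. They are also preserved by updates, because $r'\le r-P/4$ implies $\beta(r')+\eta\le\beta(r)$. Induction over the update times proves the claim.

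(b) Choose a node $l$ that maximizes $q_l(t_0)$. We show that a node $i$ at distance $j$ from $l$ satisfies
$$q_i(r)\ge q_l(t_0)-\eta\big(j+(r-t_0)/P\big)\qquad\text{for }t_0+2jP\le r\le t.$$
Once this inequality holds, flows and updates preserve it. In particular, it holds for $j=0$.

A node at distance $j+1$ has an in-neighbor $k$ at distance $j$. It also has an update in $(t_0+(2j+1)P,\,t_0+(2j+2)P]$. At that update, the time $r'$ associated with $k$ is at least $t_0+2jP$. The inequality for $k$ at $r'$, with one further loss of $\eta$, completes the induction. Every distance is at most $D$, so the result follows. ∎

### A.4 Proof of Lemma 5.4

Let the base rates lie in $[\omega_-,\omega_-+S]$. Put
$$t_0=t-(2D+1)P,\qquad \eta=P\big(S+\epsilon(\Theta)\big),\qquad q_i(r)=z_i(r)-\omega_-r.$$
Each $q_i$ is nondecreasing and satisfies $\dot q_i\le S$. In particular, $q_i\le M:=\max_kq_k(t_0)$ on $[t_0-P,t_0]$.

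Consider an update of node $i$ at time $r\in(t_0,t]$ and an entry $(s,y)$ sent by $k$ at time $r'$. The number $P-s$ differs from $\int_{r'}^ra_i$ by at most $2\Delta$. Therefore
$$\big|y+\theta_i^+(P-s)-x_k(r')-\omega_-(r-r')\big|\le\delta+2\Theta\Delta+\Theta P^2w+SP\le\eta.$$
By (5), $z_i(r)$ is the maximum of $z_i(r^-)$ and these extrapolated readings.

Since $x_k\le z_k$, Lemma 5.3(a) applies and gives $q_i(t)\le M+16D\eta$.

By Lemma 5.1(c), every in-neighbor contributes an entry sent during a coast, when $x_k=z_k$. Thus Lemma 5.3(b) also applies, and gives $q_i(r)\ge M-4D\eta$ for $r\in[t-P,t]$. Choose such an $r$ in a coast of node $i$. Since $\dot x_i\ge\omega_-$,
$$x_i(t)-\omega_-t\ge x_i(r)-\omega_-r=q_i(r)\ge M-4D\eta.$$
Hence $E(t)\le20D\eta$. ∎
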